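# A subexponential algorithm for clique partitioning in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Clique partitioning, or min-sum clustering, asks for a partition of $N$ points into $M$ clusters with the least sum of within-cluster distances. On the line it is polynomial, because optimal partitions are nested. For every fixed $n\ge 2$ and arbitrary $M$, we solve it exactly in $\mathbb R^n$ in $2^{O(N^{1-1/n})}$ time and polynomial space, arithmetic on distances being counted at unit cost. The algorithm applies to any norm, and to any metric satisfying an $n$-dimensional covering condition. It rests on a substitute for nestedness: an optimal partition can be rebuilt locally from a polylogarithmic number of bits per cluster and a list of outlying points. We also show that the Euclidean problem is strongly NP-hard for $n\ge2$, and that the exponent $1-1/n$ cannot be lowered unless 3-SAT with $m$ clauses is solvable in $2^{O(m^{1-\varepsilon})}$ time for some $\varepsilon>0$.

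*Keywords:* Clustering; Clique; Min-sum; Separator; Subexponential algorithm

## 1. Introduction

Consider a set $X$ of $N$ entities, with symmetric nonnegative dissimilarities $d(x,y)$ which satisfy $d(x,x)=0$ and the triangle inequality. Distinct entities may be at distance zero. For $U,V\subseteq X$, let $d(U)$ be the sum of the dissimilarities over unordered pairs of $U$, and let $d(U,V)=\sum_{x\in U,y\in V}d(x,y)$. The *clique partitioning* problem is to find a partition $P$ of $X$ into at most $M$ clusters which minimizes
$$F(P)=\sum_{A\in P}d(A).$$
Splitting a cluster never increases $F$, so requiring exactly $M\le N$ clusters gives the same value.

For general dissimilarities the problem is NP-hard [5]. For points on a line, Boros and Hammer [4] proved that optimal partitions are nested, and Hansen, Jaumard and Simeone [7] deduced an $O(N^5M^2)$ algorithm. The case $M=2$ is also polynomial for tree metrics [9]. In fixed dimension there is a quasi-polynomial approximation scheme [10], and the variant in which all clusters have three entities is NP-hard in the plane [11]. For exact solution in $\mathbb R^n$ with $n\ge2$, we know of no earlier algorithm running in $2^{o(N)}$ time.

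The purpose of this paper is to determine what becomes of the result of [7] in higher dimension. Let $B(x,R)=\{y\in X:d(x,y)\le R\}$. Our only geometric assumption is that, for fixed reals $n\ge2$ and $\kappa\ge1$,
$$\text{for } 0<\rho\le R,\ \text{each } B(x,R) \text{ splits into at most } \kappa(R/\rho)^n \text{ sets of diameter at most } \rho. \tag{1}$$
This condition passes to subsets, and it holds with $\kappa=5^n$ for every norm on $\mathbb R^n$. Implied constants depend on $n$ and $\kappa$ only, and logarithms are binary. Additions, subtractions and comparisons of dissimilarities take unit time; bit complexity is discussed after Theorem 12. We prove the following.

* Under (1), clique partitioning is solvable for all $M$ in $2^{O(N^{1-1/n})}$ time and polynomial space (Theorem 12). It is also solvable in $2^{O(M\log^{n+4}N)}$ time (Corollary 10).
* For each integer $n\ge2$, 3-SAT with $m$ clauses reduces to Euclidean clique partitioning of $O(m^{n/(n-1)})$ entities in $\mathbb R^n$ (Theorem 13). Hence the exponent $1-1/n$ cannot be lowered without a $2^{O(m^{1-\varepsilon})}$ algorithm for 3-SAT.

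The closest work concerns the sum-of-squares ($k$-means) criterion. Tan [13] gave a subexponential algorithm for it. Bai, Bjerde, Fomin, More and Xu [1] obtained the bound $2^{O(N^{1-1/n}\log^{2+2/n}N)}$, together with a reduction from 3-SAT. Our outer scheme is the same as theirs: guess the clusters near a separating sphere, as in [12], and recurse on both sides. They too use exchange arguments to limit the overlap of clusters and the number of nearly tied points. Their description of a cluster, however, is a polytope inside a Voronoi cell, and clique partitioning has no such cells.

**Example 1** ([4,7]). For entities at $0,1,1,1,2$ and $M=2$, the optimal clusters are $\{0,2\}$ and $\{1,1,1\}$. They have the same mean.

An entity prefers the cluster to which its *sum* of distances is smallest, so the boundary of a cluster depends on all members of that cluster and of its neighbors. We do not describe this boundary. Instead we record how many members of the cluster lie in each of a polylogarithmic number of cells. We then show that a reassignment rule, run with these counts held fixed, converges to the exact optimal clusters, and that it does so locally.

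Section 2 gives packing bounds for optimal partitions, and Section 3 gives the reconstruction. The algorithm is in Section 4 and the reduction in Section 5.

Call a partition *proper* if entities at distance zero are always in the same cluster. The next fact is Proposition 4 of [7], whose proof does not use the line.

**Proposition 2.** *Some optimal partition is proper.*

**Proof.** Take a maximal set of coincident entities. Each of them pays the sum of its distances to the entities of its cluster outside this set. Moving them all to a cluster for which that sum is least does not increase $F$. Do this for each such set in turn. □

## 2. The scale of an optimal partition

The optimal value is zero exactly when $X$ occupies at most $M$ distinct positions, and this case is trivial. In Sections 2–4, $P$ is a proper optimal partition with $F(P)>0$, and "cluster" means cluster of $P$.

For $C\subseteq X$ put $f_C(x)=\sum_{y\in C}d(x,y)$. For $x$ in cluster $A$ put $\varphi(x)=f_A(x)$. The *center* $z_A$ is a member of $A$ minimizing $\varphi$, and the *reach* of $x\in A$ is $r(x)=d(x,z_A)$.

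Withdrawing a set $U$ from the clusters and making it an extra cluster decreases $F$ by
$$G(U)=\sum_{x\in U}\varphi(x)-\sum_{A\in P}d(U\cap A)-d(U).$$
The maximum of $G$ is positive, since $G(\{x\})=\varphi(x)$. For the analysis we rescale $d$ so that **this maximum equals 1**. The algorithms will not need to know the scale.

**Proposition 3.**

(i) *For $x\in A$, we have $r(x)\le\varphi(x)\le1$ and $|A|\,r(x)\le2\varphi(x)$. Moreover $\varphi(z_A)\le4/|A|$.*

(ii) *If $x\in A$, $y\in B$ and $A\ne B$, then $1\le|B|\varphi(x)+|A|\varphi(y)+|A||B|\,d(x,y)$.*

(iii) *For $0<\theta\le1$, a set of diameter at most $\theta^2/9$ contains fewer than $3/\theta$ entities with $\varphi(x)>\theta$.*

**Proof.** (i) We have $r(x)\le\varphi(x)=G(\{x\})\le1$. The triangle inequality gives $|A|r(x)\le\varphi(x)+\varphi(z_A)\le2\varphi(x)$. Some $U\subseteq A$ has $G(U)=d(U,A\setminus U)\ge d(A)/2$. Hence $d(A)\le2$ and $\varphi(z_A)\le2d(A)/|A|\le4/|A|$.

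(ii) Withdraw a set $U$ with $G(U)=1$, and merge $A\setminus U$ with $B\setminus U$. This gives at most $M$ clusters, of value at most $F(P)-1+d(A,B)$. Thus $d(A,B)\ge1$. Now bound each term of $d(A,B)$ by the route through $x$ and $y$.

(iii) Suppose $U$ consists of $k=\lceil2/\theta\rceil\le3/\theta$ such entities. Then $G(U)\ge\sum_{x\in U}\varphi(x)-2d(U)>2-k^2\theta^2/9\ge1$, which is impossible. □

**Proposition 4.** *If $0<\rho\le1$ and $R\ge\rho$, a ball of radius $R$ contains $O((R/\rho)^n\rho^{-1/2})$ entities of reach greater than $\rho$.*

**Proof.** By (1), it suffices to bound by $O(\rho^{-1/2})$ their number in a set of diameter at most $\rho/144$. Let $\theta=\sqrt\rho/4$. Those with $\varphi>\theta$ number less than $3/\theta$, by Proposition 3(iii).

Each of the others belongs to a cluster of size less than $\rho^{-1/2}/2$, by Proposition 3(i). If two of them were in different clusters, Proposition 3(ii) would give $1\le\frac18+\frac18+\frac1{576}$. So they all lie in one such cluster. □

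**Proposition 5.** *For $s\ge1$, a ball of radius $R$ contains the centers of $O((Rs^2)^n+\log 2s)$ clusters of size at most $s$.*

**Proof.** Fix a power of two $u\le s$, and consider the clusters with $u\le|A|<2u$. We show that a set $W$ of diameter at most $1/(8u^2)$ contains $O(1)$ of their centers. The result then follows from (1) by summing over $u$.

By Proposition 3(ii), at most one of these centers in $W$ has $\varphi(z_A)\le1/(8u)$. For any other, all members of $A$ have $\varphi>1/(8u)$. Their mean reach is $\varphi(z_A)/|A|\le4/u^2$, so at least $u/2$ of them lie within $9/u^2$ of a fixed entity of $W$. By (1) and Proposition 3(iii), this ball contains $O(u)$ entities with $\varphi>1/(8u)$. □

## 3. Reconstruction of clusters from signatures

Fix $0<\delta\le1$. An entity is *far* if $r(x)>\delta$, and *near* otherwise. Let $r_A\le\delta$ be the largest reach of a near member of $A$. The *zone* $Y_A$ is the set of all near entities in $B(z_A,r_A)$. It contains the near members of $A$, and possibly members of other clusters.

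The *margin* of $x\in Y_A$ with respect to $A$ is
$$\gamma_A(x)=\begin{cases}\min\{f_B(x)-f_A(x):B\ne A,\ x\in Y_B\}&\text{if }x\in A,\\ f_A(x)-\varphi(x)&\text{if }x\notin A,\end{cases}$$
with $\min\emptyset=\infty$. A finite margin is the cost of moving one entity, so margins are nonnegative. For $x\in Y_B$, Proposition 3(i) gives $f_B(x)\le\varphi(z_B)+|B|r_B\le3$. Hence *every finite margin is at most 3*.

**Proposition 6.** *If $U\subseteq Y_A\cap A$ and $V\subseteq Y_A\setminus A$, then*
$$d(U,V)\le\sum_{x\in U\cup V}\gamma_A(x)+2d(U)+2d(V).\tag{2}$$

**Proof.** We may assume that the margins are finite. Move each $x\in U$ to a cluster attaining its margin, and move $V$ into $A$. If a cluster $C$ receives a set $I$ and loses a set $J$, its value changes by
$$\sum_{x\in I}f_C(x)-\sum_{x\in J}f_C(x)+d(I)+d(J)-d(I,J).$$
Over all clusters, the first two terms add up to the sum of the margins. The last three terms equal $d(U)+d(V)-d(U,V)$ for $A$, and total at most $d(U)+d(V)$ over the other clusters. By optimality, the overall change is nonnegative. □

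In particular, $0<d(x,y)\le\gamma_A(x)+\gamma_A(y)$ for $x\in Y_A\cap A$ and $y\in Y_A\setminus A$. The first inequality holds because $P$ is proper. Consequently:

(∗) If the entities of $Y_A$ with margin at most $\theta$ include both a member and a nonmember of $A$, then $\theta>0$ and they form a set of diameter at most $4\theta$.

A *signature* of $A$ is an ordered list of balls covering $Y_A$, together with one integer for each ball. A ball is specified by two entities of $Y_A$, which give its center and its radius. Its *cell* consists of the entities of $Y_A$ which lie in it and in no earlier ball. Its integer is the number of members of $A$ in that cell.

A set $A'$ is *consistent* with the signature if it consists of the far members of $A$ and of the prescribed number of entities from each cell. Its *error* $\eta(A')$ is the largest value of $\gamma_A$ on $A\triangle A'$, and is $0$ if $A'=A$. By (∗), the error is positive if $A'\ne A$.

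**Proposition 7.** *Let $m=|Y_A|$. Cluster $A$ has a signature with $O(\log^{n+3}2m)$ balls such that every consistent set $A'$ satisfies*
$$|f_{A'}(x)-f_A(x)|\le\eta(A')/8\qquad\text{for all }x\in X.\tag{3}$$

**Proof.** Write $Y(\theta)$ for the set of entities of $Y_A$ with margin at most $\theta$. Let it contain $a(\theta)$ members and $b(\theta)$ nonmembers of $A$, and put $t(\theta)=\min\{a(\theta),b(\theta)\}$.

We construct a family of balls centered in $Y_A$, add one ball containing $Y_A$, and order them by nondecreasing radius. Afterwards each radius can be reduced to a distance within $Y_A$ without changing the cells.

Let $A'$ be consistent, with error $\eta$. We may assume $0<\eta<\infty$. Match $A\setminus A'$ with $A'\setminus A$ inside the cells. This gives at most $t(\eta)$ pairs $(x_i,y_i)$, all within $Y(\eta)$. The left-hand side of (3) is at most
$$\Sigma=\sum_id(x_i,y_i).$$
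Because of the ordering, a pair with one end in a ball of radius $\rho$ of the family has length at most $2\rho$.

*Step 1: a single scale.* Let $\theta<\infty$ and $t(\theta)\ge1$. We construct a family $\mathcal B(\theta)$ of $O(\log^{n+1}2m)$ balls whose presence ensures $\Sigma\le\theta/16$ whenever $\eta\le\theta$.

Put $c=4\kappa\,24^n$. Consider $k=1$ and all powers of two $k>1$ with $ck<t(\theta)$. We claim that for each such $k$, some ball $B_k$ of radius $12\theta/k$ misses at most $ck$ entities of $Y(\theta)$. By (∗), we can choose $B_1\supseteq Y(\theta)$.

Suppose that $B_k$ is given and $2ck<t(\theta)$. Let $\rho=\theta/(2k)$. By (1), $B_k\cap Y(\theta)$ splits into at most $c/2$ pieces of diameter at most $\rho$, each consisting only of members or only of nonmembers. Call a piece *big* if it has at least $2k$ entities. At most $2ck$ entities of $Y(\theta)$ lie outside the big pieces, so there are big pieces of both kinds.

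Apply (2) to $2k$ entities from each of two big pieces of opposite kinds. The mean distance between these two sets is at most
$$\frac{4k\theta+2(2k)^2\rho}{(2k)^2}=4\rho.$$
So entities in big pieces of opposite kinds are within $6\rho$ of each other, and any two entities in big pieces are within $12\rho$. This gives $B_{2k}$ and proves the claim.

Let $k^*$ be the last value of $k$, so that $t(\theta)\le2ck^*$. There are at most $L=1+\log m$ values of $k$. Cover each $B_k\cap Y_A$ by $O(L^n)$ balls of radius $\theta/(64cLk)$, and let $\mathcal B(\theta)$ consist of all these balls.

Assign pair $i$ to the largest $k$ with $x_i\in B_k$. At most $2ck$ pairs are assigned to $k$: for $k<k^*$ their ends $x_i$ are missed by $B_{2k}$, and for $k=k^*$ there are at most $t(\theta)$ pairs in all. Hence
$$\Sigma\le\sum_k2ck\cdot\frac{2\theta}{64cLk}\le\frac\theta{16}.$$

*Step 2: all scales.* Let $\theta_1$ be the least finite $\theta$ with $t(\theta)\ge1$. If there is none, no consistent set has $0<\eta<\infty$, and one ball suffices. Let $\theta_{j+1}$ be the least finite $\theta$, if any, such that
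$$a(\theta)>\tfrac{65}{64}a(\theta_j)\quad\text{or}\quad b(\theta)>\tfrac{65}{64}b(\theta_j).$$
There are $O(\log2m)$ such thresholds. Let $H$ be the least power of two with $H\ge256m^2$.

For each $j$, put into the family all $\mathcal B(2^i\theta_j)$ with $1\le2^i\le H$. Put in also a ball of radius $4\theta_j$ containing $Y(\theta_j)$, which exists by (∗). This makes $O(\log^{n+3}2m)$ balls.

Let $\theta$ be the largest threshold not exceeding $\eta$. If $\eta\le H\theta$, one of the scales $2^i\theta$ lies in $[\eta,2\eta)$, and Step 1 gives $\Sigma\le\eta/8$.

Suppose now that $\eta>H\theta$, and write $a=a(\theta)$, $b=b(\theta)$. The pairs with an end in $Y(\theta)$ contribute at most $8m\theta$. Every other pair has both ends in $Y(\eta)\setminus Y(\theta)$. By the choice of $\theta$, there are at most $\min\{a,b\}/64$ of them.

For such a pair $(x,y)$, apply (2) with $U=\{x\}$ and $V=Y(\theta)\setminus A$. By (∗),
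$$d(U,V)\le\eta+b\theta+4b^2\theta.$$
Thus $x$ is within $\eta/b+5m\theta$ of a nonmember in $Y(\theta)$. Symmetrically, $y$ is within $\eta/a+5m\theta$ of a member in $Y(\theta)$. These two entities are within $2\theta$ of each other, so
$$d(x,y)\le2\eta/\min\{a,b\}+12m\theta.$$
Altogether $\Sigma\le\eta/32+20m^2\theta\le\eta/8$. □

From now on signatures are those of Proposition 7. Once $Y_A$ is known, the signature of $A$ takes $O(\log^{n+4}2|Y_A|)$ bits. The following procedure receives such data for only some of the clusters, which we call *listed*.

**Algorithm Cluster Reconstruction (CR)**

(a) *Input*

The dissimilarities and, for each listed cluster $A$, its zone, its far members and its signature.

(b) *Initialization*

For each listed $A$, choose any consistent set $A^0$.

(c) *General step*

For $j=0,\dots,N^2$ and each listed $A$, compute for $x\in Y_A$
$$g^j_A(x)=f_{A^j}(x)-\min\{f_{B^j}(x):B\ne A\text{ listed},\ x\in Y_B\}.$$
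Let $A^{j+1}$ be the consistent set which takes from each cell the entities with the smallest values of $g_A^j$. Break ties by index.

(d) *Output*

The sets $A^{N^2+1}$.

The sets $A^j$ need not be disjoint. Write $\eta_A^j$ for the error of $A^j$. Call a listed cluster $A$ *interior* if every cluster whose zone meets $Y_A$ is listed. An error at an interior cluster is always caused by an error at least twice as large in the preceding round.

**Proposition 8.** *Let $A$ be interior and $A^{j+1}\ne A$. Then $0<\eta_A^{j+1}\le3$, and there are a listed cluster $E$ and an entity $u\in Y_A\cap Y_E$ with*
$$\eta_E^j\ge2\eta_A^{j+1},\qquad\gamma_A(u)\le\eta_A^{j+1},\qquad\gamma_E(u)\le\eta_E^j.$$

**Proof.** Choose $x\in A\setminus A^{j+1}$ and $y\in A^{j+1}\setminus A$ in the same cell, one of them having margin $\eta_A^{j+1}$. Then $g_A^j(y)\le g_A^j(x)$.

Let $B$ be the cluster of $y$. Since $y$ is near, $y\in Y_B$, and so $B$ is listed. Therefore
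$$g_A^j(y)\ge f_{A^j}(y)-f_{B^j}(y)>-\infty.$$
It follows that the minimum in $g_A^j(x)$ is attained by a listed cluster $C\ne A$ with $x\in Y_C$. By the definition of margins,
$$\gamma_A(x)\le\gamma_C(x)=f_C(x)-f_A(x),\qquad\gamma_B(y)\le\gamma_A(y)=f_A(y)-f_B(y).$$
All four margins are finite, so $\eta_A^{j+1}\le3$.

Let $E$ be the one of $A,B,C$ with the largest error in round $j$. Four applications of (3) give
$$\gamma_C(x)+\gamma_A(y)\le g_A^j(y)-g_A^j(x)+4\eta_E^j/8\le\eta_E^j/2.$$
So each of the four margins is at most $\eta_E^j/2$. Take $u=y$ if $E=B$, and $u=x$ otherwise. □

**Theorem 9.** *Let $w=2\delta(5+\log(6/\delta))$. If every cluster whose center is within $w$ of $z_A$ is listed, then Algorithm CR returns $A$ exactly.*

**Proof.** Put $J=N^2+1$ and suppose that $A^J\ne A$. The cluster $A_0=A$ is interior, as $w\ge2\delta$. We trace the error backwards.

Suppose that $i<J$, that $A_0,\dots,A_i$ are interior, and that $\eta_i=\eta_{A_i}^{J-i}$ is positive. Proposition 8 gives a cluster $A_{i+1}$ with $\eta_{i+1}\ge2\eta_i$, and an entity $u_i\in Y_{A_i}\cap Y_{A_{i+1}}$. We show that $A_{i+1}$ is interior too.

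For $1\le k\le i$, both $u_{k-1}$ and $u_k$ lie in $Y_{A_k}$ and have margin at most $\eta_k$ with respect to $A_k$. So do a member and a nonmember of $A_k$, since $A_k^{J-k}\ne A_k$. Also $\eta_k\le2^{k-i}\eta_i\le3\cdot2^{k-i}$. By (∗), and since zones have diameter at most $2\delta$,
$$d(u_0,u_i)\le\sum_{p\ge0}\min\{2\delta,12\cdot2^{-p}\}\le2\delta\,(3+\log(6/\delta))=w-4\delta.$$
Hence the center of $A_{i+1}$ is within $w-2\delta$ of $z_A$. Any cluster whose zone meets $Y_{A_{i+1}}$ has its center within $w$ of $z_A$, and is therefore listed.

The process thus yields $J$ distinct numbers $\eta_0<\dots<\eta_{J-1}$. Each is the margin of an entity with respect to a cluster, and there are at most $N^2$ of these. This is a contradiction. □

The radius $w$ does not depend on $N$ or on the smallest distance in $X$. This will allow us to list only a thin layer of clusters.

**Corollary 10.** *Under (1), clique partitioning is solvable in $2^{O(M\log^{n+4}N)}$ time.*

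**Proof.** Take $\delta=1$, so that no entity is far, and list all clusters. For each of them, record its center, an entity at distance $r_A$ from the center, and its signature. This takes $O(M\log^{n+4}N)$ bits, from which Algorithm CR recovers $P$. Try all strings of this length, and keep the best output which is a partition into at most $M$ clusters. □

## 4. A subexponential algorithm

Put $Q=N^{1-1/n}$ and $\beta=1/(2\kappa4^n)$.

**Theorem 11.** *There are constants $K,N_0$ and a polynomial-time decoding procedure with the following property. Let $N\ge N_0$, and let $P$ be a proper optimal partition with $F(P)>0$. From the dissimilarities and a suitable string of at most $KQ$ bits, the procedure computes a family $P_0\subseteq P$ and two sets $X_1,X_2$ such that*

(i) *the clusters of $P_0$, together with $X_1$ and $X_2$, partition $X$;*

(ii) *each of $X_1,X_2$ is a possibly empty union of clusters of $P$, with at most $(1-\beta/2)N$ entities.*

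**Proof.** *Step 1: the sphere.* As in [12,8], let $B(o,R_0)$ be a ball of least radius containing at least $\beta N$ entities. If $R_0>0$, then $B(o,2R_0)$ splits into at most $\kappa4^n$ sets of diameter at most $R_0/2$. Each has fewer than $\beta N$ entities, so $|B(o,2R_0)|\le N/2$.

For $1\le\sigma\le\bar\sigma=N^{5/(2n+5)}$, define
$$R(\sigma)=N^{1/n}\sigma^{-2-1/n},\qquad\delta(\sigma)=\sigma^{-8/5}.$$
The function $R(\sigma)$ is decreasing, and $R(\sigma)\ge\delta(\sigma)$ with equality at $\bar\sigma$. Choose $\sigma$ and $R$ as follows.

* If $R_0\ge R(1)$, take $\sigma=1$ and $R=R_0$.
* If $R(\bar\sigma)\le R_0<R(1)$, take $\sigma$ with $R(\sigma)=R_0$, and $R=R_0$.
* If $R_0<R(\bar\sigma)$, take $\sigma=\bar\sigma$ and $R=R(\bar\sigma)$.

In all cases $R\ge R(\sigma)$, with equality unless $\sigma=1$. Apply Section 3 with $\delta=\delta(\sigma)$. Put $\ell=\log2\sigma$ and $w'=w+2\delta$. Then $w'=O(\delta\ell)$, and also $w'=O(1)$.

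Draw $\tau$ uniformly from $[R,2R]$, and let $h(x)=|d(o,x)-\tau|$. For each entity, $h(x)\le u$ has probability at most $2u/R$. We classify clusters and far entities as follows.

* A cluster $A$ is *cut* if $h(z_A)\le2\delta$. Otherwise it is *inner* or *outer*, according as $d(o,z_A)<\tau$ or not.
* A cluster $A$ is *listed* if $h(z_A)\le w'$.
* A far entity $x$ is *listed* if $h(x)\le w'+r(x)$.

The centers of the listed clusters and the listed far entities are called *marked*. Let $P_0$ be the family of cut clusters, and let $X_1$ and $X_2$ be the unions of the inner and of the outer clusters.

*Step 2: the number of marked entities.* We show that its expectation is
$$O(\ell^{n+1}Q\sigma^{-1/10}).\tag{4}$$
If $\sigma=1$, no entity is far, and each center is marked with probability $O(N^{-1/n})$. So (4) holds. Let $\sigma>1$. Then
$$(R\sigma^2)^n=N/\sigma\ge1,\qquad R/\delta=N^{1/n}\sigma^{-2/5-1/n}\ge1.$$

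A center which can be marked lies within $O(\ell R)$ of $o$. At most $N/\sigma$ clusters have size greater than $\sigma$. By Proposition 5, this ball therefore contains $O(\ell^nN/\sigma)$ centers. Each is marked with probability $O(\ell\delta/R)$, which gives an expectation of $O(\ell^{n+1}Q\sigma^{-3/5+1/n})$.

Next consider the far entities with $\rho<r(x)\le2\rho$, where $\rho=2^i\delta<1$. Put $R'=\max\{R,\rho\}$. Those which can be marked lie within $O(\ell R')$ of $o$. By Proposition 4, there are $O((\ell R'/\rho)^n\rho^{-1/2})$ of them, and each is marked with probability $O(\ell\rho/R')$. Since $R'/\rho\le R/\delta$, summing over $i\ge0$ gives an expectation of
$$O\big(\ell^{n+1}(R/\delta)^{n-1}\delta^{-1/2}\big)=O\big(\ell^{n+1}Q\,\sigma^{-(2n-1)/5+1/n}\big).$$
For $n\ge2$, both exponents of $\sigma$ are at most $-1/10$. This proves (4).

As reaches are at most 1, all marked entities lie in $S=\{x:h(x)\le w'+1\}$. Each entity belongs to $S$ with probability
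$$O(1/R)=O(N^{-1/n}\sigma^3),\tag{5}$$
so the expected size of $S$ is $O(Q\sigma^3)$.

*Step 3: the length of the records.* Let $\nu(x)=|B(x,1)|$. We show that
$$\mathbb E\sum_{x\text{ marked}}\log^{n+4}2\nu(x)=O(Q).\tag{6}$$
Put $\varepsilon=1/(4n+2)$. By (4), the entities with $\nu(x)^\varepsilon\le\sigma^{2n+4}$ contribute $O(\ell^{2n+5}Q\sigma^{-1/10})=O(Q)$. For any other entity,
$$\log^{n+4}2\nu(x)=O(\nu(x)^\varepsilon)=O\big(\nu(x)^{2\varepsilon}\sigma^{-2n-4}\big).$$
In view of (5), it is enough to prove that
$$\sum_{x\text{ far or a center}}\nu(x)^{2\varepsilon}=O(\sigma^{2n+1}N).\tag{7}$$

Take a maximal set $Z$ of entities at mutual distances greater than 1. For $y\in Z$ let $N_y=|B(y,2)|$. The balls $B(y,1)$ cover $X$, and $\sum_yN_y=O(N)$ by (1).

By Proposition 4, $B(y,1)$ contains $O(\delta^{-n-1/2})=O(\sigma^{2n+1})$ far entities. A cluster centered in $B(y,1)$ is contained in $B(y,2)$. With $s=N_y^{2\varepsilon}$, Proposition 5 bounds the number of these clusters by
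$$N_y/s+O(s^{2n})=O(N_y^{1-2\varepsilon}).$$
Finally, $\nu(x)\le N_y$ on $B(y,1)$. So this ball contributes $O(\sigma^{2n+1}N_y)$ to (7), and (6) follows.

By Markov's inequality, we can fix $\tau$ so that the number of marked entities, the size of $S$ and the sum in (6) all satisfy their bounds, up to a factor of 4.

*Step 4: the string.* It contains the following items.

1. The entity $o$, the set $S$, and the set $\{x:d(o,x)<\tau\}$. Both sets are intervals in the order of distance from $o$. We also name a pair of entities realizing the largest dissimilarity not exceeding 1, which determines all balls $B(x,1)$. This takes $O(\log N)$ bits.
2. The marked centers and the listed far entities, as two subsets of $S$. Each has at most $k$ elements, where $k$ is the bound (4) rounded up. Since $|S|/k=O(\sigma^4)$, they take $O(k\ell+\log N)=O(Q)$ bits.
3. For each listed far entity $x$, whether its cluster is cut, inner or outer, and whether that cluster is listed. If it is, we name its center, which lies in $B(x,1)$.
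4. For each listed cluster $A$, whether it is cut, an entity of $B(z_A,1)$ at distance $r_A$ from $z_A$, and the signature of $A$.

Since $Y_A\subseteq B(z_A,1)$, items 3 and 4 take $O(Q)$ bits by (6).

*Step 5: decoding.* Let $A$ be listed. Every far member of $A$ is listed, and so is every far entity in $B(z_A,\delta)$. Thus the string determines the far members, the zone and the signature of $A$.

If $A$ is cut, all clusters centered within $w$ of $z_A$ are listed. By Theorem 9, Algorithm CR recovers every cluster of $P_0$.

Consider an entity $x$ outside the cut clusters. If it is a listed far entity, item 3 assigns it to $X_1$ or $X_2$. Otherwise $x$ lies strictly on the same side of the radius $\tau$ as its center. For a near entity, this holds because its center has $h>2\delta$. For an unlisted far entity, it holds because $h(x)>r(x)$. So $X_1$ and $X_2$ are determined.

It remains to bound their sizes. There are $O(Q)$ listed far entities, hence at most $\beta N/2$ if $N_0$ is large. Apart from these, $X_2$ avoids $B(o,R_0)$, and so $|X_2|\le(1-\beta/2)N$. If $R=R_0$, then likewise $|X_1|\le N/2+\beta N/2\le(1-\beta/2)N$. If $R\ne R_0$, then $\tau\le2R=2\delta$, and there is no inner cluster. □

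The algorithm treats all numbers of clusters at once.

**Algorithm Fixed-Dimension Clique Partitioning (FDCP)**

(a) *Input*

A set $X$ of $N$ entities and their dissimilarities.

(b) *Initialization*

If $N<N_0$, solve by enumeration and stop. Otherwise, for each $M\le N$, take as incumbent a partition of value zero into at most $M$ clusters if one exists, and $\{X\}$ if not.

(c) *General step*

For each string of at most $KQ$ bits:

1. Run the decoding procedure of Theorem 11.
2. Discard the string unless the output $P_0,X_1,X_2$ partitions $X$ and $|X_1|,|X_2|\le(1-\beta/2)N$.
3. Apply FDCP to each of $X_1$ and $X_2$ which is nonempty.
4. Combine $P_0$ with every choice of one returned partition for each nonempty $X_i$, and update the incumbents.

(d) *Optimal solutions*

Return the incumbents for $M=1,\dots,N$.

**Theorem 12.** *Under (1), Algorithm FDCP finds an optimal clique partition for every $M$, in $2^{O(N^{1-1/n})}$ time and polynomial space.*

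**Proof.** All incumbents are feasible. Fix an $M$ with positive optimal value, and a proper optimal partition $P$. One of the strings is that of Theorem 11. Let $X_i$ be the union of $M_i$ clusters of $P$. By induction, the recursive call returns a partition of $X_i$ into at most $M_i$ clusters of no greater value. So an optimal partition is formed in step (c).

The running time satisfies
$$T(N)\le2^{KN^{1-1/n}+1}\big(N^{O(1)}+2T((1-\beta/2)N)\big).$$
The exponents along the recursion form a geometric series, whence $T(N)=2^{O(N^{1-1/n})}$. The recursion has depth $O(\log N)$, and each level uses polynomial space. □

The algorithm uses no coordinates. If the dissimilarities are rational, its bit complexity exceeds the stated bound by a factor polynomial in the input length. This covers the $\ell_1$ and $\ell_\infty$ distances between rational points.

For Euclidean distances, exact comparison involves sums of square roots. To avoid this, round all distances up to multiples of a positive rational $\xi$ no larger than the least positive distance. The triangle inequality is preserved, and (1) holds with $2^n\kappa$. The partition obtained is within $N^2\xi$ of optimal, at an extra cost polynomial in the input length and $\log(1/\xi)$.

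## 5. A reduction from 3-SAT

**Theorem 13.** *Fix an integer $n\ge2$. From a 3-SAT formula with $m$ clauses, one can construct in polynomial time integers $M,F^*$ and $N=O(m^{n/(n-1)})$ entities at points of $\mathbb Z^n$, with polynomially bounded coordinates, with the following property. The optimal Euclidean clique partition has value $F^*$ if the formula is satisfiable, and value at least $F^*+1$ otherwise.*

**Proof.** *Step 1: exact cover.* We use a standard linear-size variant of the reduction to three-dimensional matching [6].

For a variable with $k$ occurrences, create elements $a_i,p_i$ and triples $\{a_i,a_{i+1},p_i\}$, with indices modulo $2k$. Give each occurrence its own *tip* $p_i$, with $i$ even for a positive occurrence and odd for a negative one. For each clause, create elements $c,c'$, and a triple $\{c,c',p\}$ for the tip $p$ of each of its literals. Take three disjoint copies of this system. For each tip, add the triple formed by its three copies.

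In each copy, an exact cover uses either all the odd or all the even triples of a variable. Call the variable true in the first case. A clause can then be covered only through a true literal. Conversely, a satisfying assignment can be used in the same way in all three copies, and the added triples cover the remaining tips.

So the formula is satisfiable if and only if there is an exact cover. There are $3q=O(m)$ elements, each in at most three triples.

*Step 2: a drawing.* We draw the incidence graph of elements and triples in a grid of side $O(m^{1/(n-1)})$, with edges as grid paths. At each triple vertex, two of the three paths will leave in opposite directions.

For $n=2$, put vertex $i$ at $(3i,0)$ and give its edges the columns $3i-1,3i,3i+1$. Each edge reaches its two columns along row $0$, and joins them along a positive row of its own. Apart from common ends, paths meet only at transversal crossings.

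For $n\ge3$, de Berg et al. [3] prove constructively that every connected graph with $m$ edges is a minor of the $n$-dimensional grid of side $O(m^{1/(n-1)})$. Apply this to a connected supergraph of the incidence graph with $O(m)$ edges. As the incidence graph has maximum degree three, we obtain a subdivision of it in the grid.

Scale this drawing by 3. Suppose that the paths leave a triple vertex $p$ in mutually orthogonal directions $e_1,e_2,e_3$. Then replace the step from $p$ to $p+e_3$ by the route $p,\ p-e_1,\ p-e_1+e_3,\ p+e_3$. This creates no intersection and gives the required opposite directions.

*Step 3: the entities.* Scale the drawing by 100. At each of its lattice points place a *site* consisting of four coincident entities. Then make two kinds of modification.

* *Junction.* At a triple vertex $p$ with opposite directions $\pm e$, delete the sites $p\pm e$ and $p\pm3e$. Reduce the sites $p\pm2e$ to two entities each.
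* *Jump.* On a straight stretch of a path with midpoint $p$ and direction $e$, remove from that path the 23 sites $p+ie$, $|i|\le11$. Insert sites of one entity at $p\pm8e$.

At every crossing the horizontal path jumps, and the vertical path keeps its sites. A jump changes the parity of the number of sites on a path. We can therefore adjust the parity of any path by one further jump, placed in the middle of a scaled grid edge.

For two sites with $\mu$ and $\mu'$ entities at distance $\rho$, the cost of putting them together is $\mu\mu'\rho$. Call the pair *tight* if this cost is 16. The tight pairs are:

* consecutive sites of four entities on a path;
* at a junction, the three pairs among $p,\ p\pm2e$, and the pairs $(p\pm2e,\ p\pm4e)$;
* at a jump, the pair $(p-8e,\ p+8e)$, and the pairs $(p\pm8e,\ p\pm12e)$.

Every other pair costs at least 17. Indeed, other pairs of four-entity sites are at distance at least $\sqrt2$. A two-entity site is at distance at least $\sqrt5$ from the other four-entity sites, and a one-entity site is at distance at least 5 from them. Small sites from different modifications are more than 30 apart.

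The graph of tight pairs is thus the incidence graph with each triple replaced by a triangle, and each incidence by a path from its own corner of that triangle to the element. It has no other triangles. We choose the parities so that every such path has an odd number of internal sites. Clearly $N=O(m^{n/(n-1)})$.

*Step 4: the value.* Let $v$ be the number of sites. Then $v-3q$ is even. Put
$$M=(v-q)/2,\qquad F^*=16(2v-3M).$$
By Proposition 2, it suffices to consider partitions of the sites. A cluster with $s$ sites has value at least
$$16\binom s2\ge16(2s-3).$$
Equality holds throughout exactly for tight pairs and tight triangles, and otherwise the excess is at least 1. So the optimal value is $F^*$ if the sites can be partitioned into $M$ tight pairs and triangles, and is at least $F^*+1$ otherwise.

Such a partition has $v-2M=q$ triangles. If it uses a triangle, parity forces each of the three paths leaving it to be matched up to and including its element. The $q$ corresponding triples are therefore disjoint, and form an exact cover.

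Conversely, given an exact cover, take its triangles and match their paths in this way. On every other path, match the corner together with the internal sites. This is a partition of the required kind. □

Coincident entities are not essential. Scale by $10N^2$, and move the entities of each site to distinct lattice points within distance 3 of it. The value of any partition changes by at most $3N^2$, while the gap has become $10N^2$.

**Corollary 14.** *For every fixed integer $n\ge2$, Euclidean clique partitioning in $\mathbb R^n$ is strongly NP-hard, even for distinct points. If it is solvable in $2^{O(N^\alpha)}$ time for some $0<\alpha<1-1/n$, then 3-SAT with $m$ clauses is solvable in $2^{O(m^{1-\varepsilon})}$ time, where $\varepsilon=1-\alpha n/(n-1)>0$.*

We state this as a reduction, and not as a bound under the Exponential Time Hypothesis, because a subexponential algorithm for 3-SAT has recently been announced; see the discussion in [2]. The bound reported there has exponent $m^{1-o(1)}$. It is therefore compatible with the optimality of the exponent $1-1/n$ in Theorem 12, although it leaves room for an improvement by a factor $N^{o(1)}$ in the logarithm of the running time.
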